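# Tight Bounds on the Number of Phases for Positive Linear Programming on a Ring of Sites, with Applications to Streaming and Flow Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartal, Byers, and Raz [*SIAM J. Comput.*, 33 (2004), pp. 1261–1279] approximate a positive linear program in phases, each of which sweeps over the variables while carrying only the loads of the $m$ constraints. We ask how many phases any method needs. The variables, whose number may be superpolynomial in $m$, are divided among $k\le m$ sites of unlimited computing power. In a phase, a token of $\mathrm{poly}(m)$ bits visits the sites in a fixed order.

For 0/1 programs we show that approximation ratio $\alpha$ takes
$$(1\pm o(1))\,\frac{\ln m}{\alpha-1-\ln\alpha}$$
phases, rounded up, provided that $k/\alpha\to\infty$ and $(\alpha-1)^2\ln k\to\infty$. A retuned form of the Bartal–Byers–Raz algorithm attains this bound. We also find where that algorithm stops being optimal. For $2\le k\le m$ and $m^{-1/100}\le\epsilon\le 1/8$, ratio $1+\epsilon$ takes
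$$\Theta\Big(\frac{\ln m}{\epsilon}\cdot\min\Big\{\frac1\epsilon,\sqrt{\ln k}\Big\}\Big)$$
phases. The lower bounds allow randomization. With $k=m$ they apply to multipass streaming algorithms and, up to one round, to flow control protocols whose routers observe only sums.

**Key words.** linear programming, lower bound, streaming, pointer jumping, martingale, flow control

**AMS subject classifications.** 68Q17, 68W15, 68W25

## 1. Introduction

A network can have far more connections than routers. An algorithm that allocates its bandwidth may then be unable to keep all the connections in view. It must return to them repeatedly, remembering only a summary of what it has seen. We determine how the quality of the allocation depends on the number of returns.

Our starting point is the work of Bartal, Byers, and Raz [6], who treat flow control as a positive linear program (LP). Their algorithm, which builds on that of Luby and Nisan [19], prices each router exponentially in its load. A *phase* scales all prices down and then raises the rate of every connection whose route has become cheap. With $m$ routers and unit coefficients, they reach ratio $r+(1+\epsilon)^2$ in $O(\ln(m/r)/(r\epsilon))$ phases. Thus a few phases give a logarithmic ratio, and about $\epsilon^{-2}\ln m$ phases give $1+\epsilon$. In their sequential implementation a phase is a single sweep, and the number of phases is independent of the number of connections. They close by asking for lower bounds.

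One would expect this tradeoff to be loose. The algorithm never lowers a rate and remembers only one number per router. Moreover, quadratic dependence on $1/\epsilon$ has recently been overcome in a related setting. Diakonikolas and Kornowski [9] solve positive LPs with $\tilde O(1/\epsilon)$ matrix-vector products, where the hidden logarithms involve both dimensions of the matrix. They also prove a deterministic lower bound of $\Omega(\epsilon^{-1}\log(1/\epsilon))$ products.

The other lower bounds known to us do not settle the question. Those of Kuhn, Moscibroda, and Wattenhofer [18] rest on locality, whereas a sweep sees the whole input. Klein and Young [17] prove a bound quadratic in $1/\epsilon$, but only for Dantzig–Wolfe methods. The logarithmic bounds for online packing [5, 7] require irrevocable decisions. Streaming algorithms based on packing and covering LPs appear in [1, 2, 14], and Assadi, Karpov, and Zhang [3] prove pass lower bounds for exact linear programming. Closest in technique is the work of Chakrabarti and Wirth [8], who embed a tree in a set system to bound the passes needed for integral set cover; see also Assadi and Sundaresan [4]. There the sets arrive in the stream, which is the transpose of our situation.

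We prove that the tradeoff of [6], once its parameters are retuned, is optimal over a wide range, including the leading constant. When the connections are spread over $k\le m$ sites, ratio $1+\epsilon$ needs $(2-o(1))\epsilon^{-2}\ln m$ phases if $1/\sqrt{\ln k}\ll\epsilon\ll1$. The threshold $1/\sqrt{\ln k}$ is the true one. Below it we give a new algorithm with $O(\epsilon^{-1}\sqrt{\ln k}\,\ln m)$ phases, and a matching lower bound down to $\epsilon=m^{-1/100}$. All these bounds concern guarantees that are independent of the number of connections. Against $p$ phases and polynomial memory, our hard programs have $m^{O(p)}$ connections.

Several ingredients come from elsewhere.

- The communication bound that we use, and its method of proof, are due to Viola and Wigderson [21].
- The function $\alpha-1-\ln\alpha$ appears in a sharp maximal inequality for martingales of Harremoës [13].
- Our placement of martingale steps in nested intervals follows the divergent rearrangements of the Haar system of Olevskii and Ul'yanov (see [16]). The square root of a logarithm is known to be the right growth rate for such rearrangements [15].
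- The new algorithm follows the Burkholder method of turning a martingale inequality into an online strategy [11].

Section 2 defines the model and states the results. Section 3 proves the lower bounds, and section 4 gives the algorithms. Section 5 treats streaming and distributed flow control.

## 2. Phases with bounded memory

Let $A$ be a nonnegative $m\times n$ matrix with nonzero columns $a_1,\dots,a_n$. Rows are *routers* and columns are *connections*. Write $|x|$ for the sum of the entries of a nonnegative vector.

| PRIMAL | DUAL |
|---|---|
| $\max\ Y=\sum_j y_j$ | $\min\ X=\sum_i x_i$ |
| $Ay\le\mathbf 1,\quad y\ge0$ | $a_j\cdot x\ge1\ \ \forall j,\quad x\ge0$ |

The common optimum is OPT. We assume the normalization $\min_j\max_i a_{ij}=1$, which gives $1\le\mathrm{OPT}\le m$. One preliminary sweep and a rescaling achieve it. A *unit program* has a 0/1 matrix and is already normalized. We identify its columns with sets of routers, called *routes*.

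In a *protocol*, each of $k$ sites holds some of the connections. A token of $S$ bits visits sites $1,\dots,k$ in this order, and one such circuit is a *phase*. Sites may compute without limit, remember everything they have seen, and share random bits. The protocol has *ratio* $\alpha$ if, at the end of the last phase, site $k$ announces a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$ with probability at least $2/3$.

### 2.1. Overview of results

Let
$$h(\alpha)=\alpha-1-\ln\alpha=\int_0^{\alpha-1}\frac{x\,dx}{1+x}.$$
The integral shows that $h$ increases on $[1,\infty)$ and that, for $\epsilon>0$ and $\lambda\ge1$,
$$h(1+\epsilon)\ge\frac{\epsilon^2}{2(1+\epsilon)},\qquad h(1+\lambda\epsilon)\le\lambda^2h(1+\epsilon).\tag{1}$$

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $\alpha>1$, $C\alpha\le k\le m$, and $(\alpha-1)^2\ln k\ge C$. Every protocol with ratio $\alpha$ on unit programs and $S\le2^{m^{\delta/8}}$ uses more than $(1-\delta)\ln m/h(\alpha)$ phases.*

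**Theorem 2.** *Let $m$ be sufficiently large, $2\le k\le m$, and $m^{-1/100}\le\epsilon\le1/8$. Every protocol with ratio $1+\epsilon$ on unit programs and $S\le2^{m^{1/8}}$ uses $\Omega\big(\epsilon^{-1}\ln m\cdot\min\{\epsilon^{-1},\sqrt{\ln k}\}\big)$ phases.*

In both theorems the hard programs have $(mS)^{O(p)}$ connections, where $p$ is the stated bound.

**Theorem 3.** *Let $m\ge8$ and $2\le k\le m$. The following deterministic protocols exist for all normalized programs.*

*(a) For $1+1/m\le\alpha\le m$, ratio $(1+1/m)\alpha$ is achieved in $\lceil(1+\ln m)/h(\alpha)\rceil$ phases. Connections are read one at a time. The token holds $O(m\log m)$ numbers, each of $O(\log m)$ bits on unit programs.*

*(b) For $1/m\le\epsilon\le1$, ratio $1+\epsilon$ is achieved in $O(\epsilon^{-1}\sqrt{\ln k}\,\ln m)$ phases with $S=O(km\log m)$.*

*In both cases, at most two further phases give each site its part of a feasible primal solution with the same ratio.*

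**Corollary 4.** *Fix $c\ge3$. Let $p^*(\alpha)$ be the least number of phases that gives ratio $\alpha$ on unit programs with $S=m^c$ and $2\le k\le m$ sites, and let $m\to\infty$.*

*(a) If $k/\alpha\to\infty$ and $(\alpha-1)^2\ln k\to\infty$, then $p^*(\alpha)=\lceil(1\pm o(1))\ln m/h(\alpha)\rceil$.*

*(b) If $m^{-1/100}\le\epsilon\le1/8$, then $p^*(1+\epsilon)=\Theta\big(\epsilon^{-1}\ln m\cdot\min\{\epsilon^{-1},\sqrt{\ln k}\}\big)$.*

*Proof of Corollary 4.* The lower bounds are Theorems 1 and 2. For the upper bound in (a), apply Theorem 3(a) to $\alpha/(1+1/m)$. This lowers $h$ by at most $\alpha/m$, which is $o(h(\alpha))$ by (1). For (b), use the better of Theorem 3(b) and Theorem 3(a) with $\alpha=1+\epsilon/2$. □

Neither hypothesis of part (a) can be dropped. One phase gives ratio $k$, by taking the largest of the sites' own optima. If $\epsilon^2\ln k\to0$, Theorem 3(b) beats the formula.

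## 3. The lower bounds

### 3.1. Description of the construction

A protocol with $p$ phases makes $D=pk$ visits. Visit $t$ is to the site $\langle t\rangle\in[k]$ congruent to $t$ modulo $k$. We hide a path in a tree of depth $D$, so that the site making visit $t$ knows the nearby levels of the tree but not level $t$. Each visit then uncovers only one more step of the path.

Every leaf carries a price vector. As the path is uncovered, the best prediction of a router's price evolves as a martingale. Every leaf also assigns each router to one site, its owner, and the routers owned by a site form a route. The gap in the optimum arises because a router's predicted price tends to be high just before its owner is visited. The following definition isolates what is needed.

A *$(k,p)$-process* consists of a finite probability space, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_D$, a nonnegative martingale $Z_0,\dots,Z_D$ of mean 1, and an $\mathcal F_D$-measurable *owner* $O\in[k]$. It has *gain* $\Gamma$ if
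$$\mathbb E\big[Z_{t-1}\mathbf 1\{O=\langle t\rangle\}\big]\ge\Gamma/k\qquad\text{for all }t\in[D].$$
For $0<\sigma\le1$, the *$\sigma$-cost* of a nonnegative random variable $Z$ is $\sigma^{-1}\ln\mathbb E Z^{1+\sigma}$. The $\sigma$-cost of the process is that of $Z_D$.

**Proposition 5.** *Let $0<\theta<1$, and let $m$ be sufficiently large in terms of $\theta$. Let $\alpha>1$, $0<\eta\le1/7$, and $0<\sigma\le1$. Suppose that $k,p,1/\eta\le m^{\sigma\theta/40}$, and that some $(k,p)$-process has gain $(1+7\eta)\alpha$ and $\sigma$-cost at most $(1-\theta)\ln m$.*

*Then no $p$-phase protocol with $S\le2^{m^{\theta/4}}$ distinguishes, with probability $2/3$, unit programs with $\mathrm{OPT}\ge k$ from those with $\mathrm{OPT}\le(1-\eta)k/\alpha$. This holds already for programs with at most $(mS)^p$ connections.*

In particular, no such protocol has ratio $\alpha$. The conclusion persists with more than $k$ sites, because the extra sites can be left empty and simulated by site $k$.

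We prove the proposition in sections 3.2 and 3.3, and build the processes in sections 3.4 and 3.5.

### 3.2. Pointer jumping

Take the complete $b$-ary tree of depth $D$. For $t\in[D]$, a function $f_t$ selects a child of every node at depth $t-1$. A function $z$ gives every leaf a bit. All choices are uniform and independent. Let $\mathrm{val}(v)$ be the bit reached by following the pointers from $v$.

Speakers $1,\dots,D$ each send $S$ bits, in order. Speaker $t$ sees the earlier messages and all the input except $f_t$. A referee, who sees the messages and all the input except $z$, must guess $\mathrm{val}(\text{root})$. The next lemma is the bound of [21], proved here with the parameters that we need.

**Lemma 6.** *If $b=100D^2S$, the referee is correct with probability less than $0.65$.*

*Proof.* We may fix the random bits of the speakers and the referee. A *$t$-scheme* is a deterministic strategy for speakers $t+1,\dots,D$ and the referee on the input $(f_{t+1},\dots,f_D,z)$. Set
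$$R=10DS,\qquad\lambda_D=\tfrac12,\qquad\lambda_{t-1}=2^{S/R}(\lambda_t+R/b).$$
We prove the following by downward induction on $t$. For any distinct nodes $v_1,\dots,v_r$ at depth $t$ and any $t$-schemes $\Pi_1,\dots,\Pi_r$,
$$\Pr[\Pi_j\text{ outputs }\mathrm{val}(v_j)\text{ for all }j]\le\lambda_t^r.$$
For $t=D$ the outputs are constants and the values are independent bits, so the claim holds.

Now consider $r$ distinct nodes at depth $t-1$ and $r$ corresponding $(t-1)$-schemes, all correct with probability $\beta$. Write $I=(f_{t+1},\dots,f_D,z)$. The $r$ messages of speaker $t$ depend only on $I$. Draw $R$ independent copies of $f_t$. By Jensen's inequality applied to the success probability given $I$, all schemes succeed on all copies with probability at least $\beta^R$.

Split this event according to the $2^{rS}$ possible tuples of messages of speaker $t$. Fix a tuple and the $R$ copies, and hardwire them into the schemes. This gives $rR$ $t$-schemes, each of which must output the value of a specified node at depth $t$. If $\nu$ of these nodes are distinct, all the schemes succeed with probability at most $\lambda_t^\nu$ over $I$.

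Expose the $rR$ nodes one at a time. Each repeats an earlier one with conditional probability at most $R/b$, so $\mathbb E\lambda_t^\nu\le(\lambda_t+R/b)^{rR}$. Hence
$$\beta^R\le2^{rS}(\lambda_t+R/b)^{rR}=\lambda_{t-1}^{rR},$$
which completes the induction.

Finally, $\lambda_0\le2^{DS/R}(1/2+DR/b)=0.6\cdot2^{0.1}<0.65$. □

### 3.3. From martingales to programs

Two leaves *split at level $t$* if their last common ancestor has depth $t-1$.

**Lemma 7.** *Assume the hypotheses of Proposition 5, and let $b=100D^2S$. Every leaf $\pi$ can be given a partition $R_{1,\pi},\dots,R_{k,\pi}$ of $[m]$ and a vector $x^\pi\ge0$ with $|x^\pi|\le(1-\eta)k/\alpha$, so that*
$$\sum_{i\in R_{\langle t\rangle,\pi}}x_i^{\pi'}\ge1\qquad\text{whenever $\pi$ and $\pi'$ split at level $t$.}\tag{2}$$

*Proof.* Put $\Gamma=(1+7\eta)\alpha$. Independently for each router $i$, label every node at depth $t$ with an atom of $\mathcal F_t$, as follows. The root receives a random atom of $\mathcal F_0$. The children of a node receive independent atoms, drawn from the conditional law given their parent's atom.

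The label of a leaf $\pi$ determines values $Z_\pi(i)$ of $Z_D$ and $O_\pi(i)$ of $O$. Define
$$R_{s,\pi}=\{i:O_\pi(i)=s\},\qquad H=m^{1-\theta/2},\qquad\bar Z_\pi(i)=\min\{Z_\pi(i),H\}.$$

Suppose that $\pi$ and $\pi'$ split at level $t$. Their labels are independent given the label of their last common ancestor. By the martingale property,
$$\mathbb E\big[Z_{\pi'}(i)\mathbf 1\{O_\pi(i)=\langle t\rangle\}\big]=\mathbb E\big[Z_{t-1}\mathbf 1\{O=\langle t\rangle\}\big]\ge\Gamma/k.$$
Truncation at $H$ lowers this expectation by at most $H^{-\sigma}\mathbb EZ_D^{1+\sigma}\le m^{-\sigma\theta/2}\le\eta\Gamma/k$.

Consider the inequalities
$$\sum_{i\in R_{\langle t\rangle,\pi}}\bar Z_{\pi'}(i)\ge(1-\eta)^2\,\frac{\Gamma m}{k},\qquad\sum_{i=1}^m\bar Z_\pi(i)\le(1+\eta)m.$$
Each concerns a sum of $m$ independent variables in $[0,H]$. By the Chernoff bounds, each fails with probability at most $\exp(-\eta^2m/(3kH))\le\exp(-m^{2\theta/5}/3)$. There are $b^{2D}$ inequalities in all, and $2D\ln b=O(m^{3\theta/10})$. So some labeling satisfies all of them.

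Fix such a labeling and set $x^\pi=k\bar Z_\pi/((1-\eta)^2\Gamma m)$. Then (2) holds, and
$$|x^\pi|\le\frac{1+\eta}{(1-\eta)^2(1+7\eta)}\cdot\frac k\alpha\le(1-\eta)\frac k\alpha .$$
The last step uses $(1+7\eta)(1-3\eta)\ge1+\eta$ for $\eta\le1/7$. □

*Proof of Proposition 5.* We turn an input for pointer jumping into a unit program. Call a leaf a *candidate* of site $s$ if its path follows $f_t$ at every level $t$ with $\langle t\rangle\ne s$. Each site has $b^p$ candidates.

For each candidate $\pi$, site $s$ receives the route $R_{s,\pi}$ if $z(\pi)=1$, and the route $[m]$ otherwise. All routes are nonempty by (2). There are $kb^p\le(mS)^p$ of them.

Let $\pi^*$ be the leaf reached from the root. It is a candidate of every site.

*Case I: $z(\pi^*)=1$.* The program contains the disjoint routes $R_{1,\pi^*},\dots,R_{k,\pi^*}$, so $\mathrm{OPT}\ge k$.

*Case II: $z(\pi^*)=0$.* Let $\pi$ be a candidate of site $s$ with $z(\pi)=1$. Then $\pi\ne\pi^*$, and the two leaves can split only at a level $t$ with $\langle t\rangle=s$. By (2), the route $R_{s,\pi}$ has price at least 1 under $x^{\pi^*}$. The same is true of $[m]$. So $x^{\pi^*}$ is dual feasible, and $\mathrm{OPT}\le(1-\eta)k/\alpha$.

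The connections of site $\langle t\rangle$ do not depend on $f_t$. Speaker $t$ can therefore carry out visit $t$ and send the token, and speaker $D$ can send the protocol's decision. A protocol that distinguishes the two cases would thus contradict Lemma 6. □

### 3.4. Aligning the peaks

It remains to build processes of high gain and low cost. We begin with what happens to one price during one phase.

A *climb* has parameters $0\le w<1<u$ and an integer $G\ge1$. It uses a coin that shows $w$ with probability $q=(u-1)/(u-w)$ and $u$ otherwise, so that its mean is 1. Toss the coin until it shows $w$ or has been tossed $G$ times. Let $g$ be the number of times it shows $u$. The *peak* is $P=u^g$. The *final value* $F$ is the product of all the outcomes, and $\mathbb EF=1$.

If we simply ran one climb per phase, the peaks would fall at unrelated sites and no single owner would see them all. We therefore run each climb inside the interval of sites on which the previous climb peaked.

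**Lemma 8.** *Take a climb whose final value has $\sigma$-cost $c$. Let $1\le d\le N$ be integers, $0<\rho<1$, and $k=(G+1)^d$. For every $p\ge1$ there is a $(k,p)$-process with*
$$\text{gain}\quad1+(1-\rho)\frac dN(\mathbb EP-1)\qquad\text{and}\qquad\sigma\text{-cost at most}\quad\Big(\Big\lceil\frac pN\Big\rceil+1\Big)\Big(dc+\ln\frac1\rho\Big).$$

*Proof.* The construction has three steps.

*One block.* A block lasts $N$ phases. Let $I_0=[k]$. In phase $\ell\le d$, divide $I_{\ell-1}$ into consecutive intervals $J_0,\dots,J_G$ of equal length, and run a fresh climb. Its $j$th toss, if there is one, occurs at the visit to the last site of $J_{j-1}$. If the coin shows $u$ exactly $g$ times, put $I_\ell=J_g$. Nothing is tossed in phases $d+1,\dots,N$.

Let $W_t$ be the product of the outcomes at visits $1,\dots,t$. The earlier outcomes determine whether a toss occurs at visit $t$, so $W$ is a martingale. The owner $O_0$ of the block is the single site in $I_d$.

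In phase $\ell\le d$ the owner lies in $J_g$. Exactly the first $g$ tosses of that phase precede its visit. Just before that visit, $W$ therefore equals $F_1\cdots F_{\ell-1}P_\ell$, which has mean $\mathbb EP$. In later phases $W$ equals $F_1\cdots F_d$, which has mean 1. Writing $\varphi(t)=\mathbb E[W_{t-1}\mathbf 1\{O_0=\langle t\rangle\}]$, we obtain
$$\sum_{t=1}^{Nk}\varphi(t)=N+d(\mathbb EP-1).\tag{3}$$

*A chain of blocks.* Run $B=\lceil p/N\rceil+1$ independent blocks in succession, multiplying their values. At the last visit of each block, multiply also by an independent factor that equals $1/\rho$ with probability $\rho$ and 0 otherwise. Call the resulting martingale $Z'$. Its final value has $\sigma$-cost $B(dc+\ln(1/\rho))$.

Let $O'$ be the owner of the first block whose factor is 0. If there is no such block, let $O'$ be an independent copy of $O_0$.

Suppose that $t$ is visit number $t_0$ of some block. The contribution of the earlier blocks to $Z'_{t-1}$ has mean 1 and is independent of everything later. It vanishes whenever one of those blocks supplies the owner. Given that none does, the current block supplies the owner with probability $1-\rho$. Otherwise the owner is distributed as $O_0$ and is independent of the current block. Hence
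$$\mathbb E\big[Z'_{t-1}\mathbf 1\{O'=\langle t\rangle\}\big]=(1-\rho)\varphi(t_0)+\rho\Pr[O_0=\langle t_0\rangle].$$
This expression has period $Nk$ in $t$. By (3), its sum over a period is $N+(1-\rho)d(\mathbb EP-1)$.

*A random shift.* Choose $r$ uniformly and independently from $\{0,\dots,Nk-1\}$. Set $Z_t=Z'_{t+r}$ and $O=\langle O'-r\rangle$, which is possible because $D+r\le BNk$. For $t<D$, let $\mathcal F_t$ be generated by $r$ and the history of the chain through visit $t+r$. Let $\mathcal F_D$ contain everything.

For every $t$, the quantity $\mathbb E[Z_{t-1}\mathbf 1\{O=\langle t\rangle\}]$ is now the average of the preceding expression over a full period. This gives the stated gain. By Jensen's inequality, the cost of $Z_D$ is at most that of the final value of $Z'$. □

The next claim shows that a climb with small steps up and one large step down has mean peak close to $a$ and cost close to $h(a)$.

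**Claim 9.** *Let $w=1/a$ with $a>1$, and put $\tau=1-(u-1)/(ua-1)$. Then $\mathbb EP=1+(a-1)(1-\tau^G)$. If $\sigma u(a-1)\le1/2$, the $\sigma$-cost of $F$ is at most*
$$h(a)+(u-1)(a-1)+\sigma u^2(a-1)^2.$$

*Proof.* We have $\tau=(1-q)u=1-qw$. Thus $\mathbb EP=\sum_{g<G}q\tau^g+\tau^G=a(1-\tau^G)+\tau^G$.

Let $\zeta=\sigma u(a-1)$, and write $M_G=\mathbb EF^{1+\sigma}$, with $M_0=1$. Conditioning on the first toss gives
$$M_G=(1-\tau)a^{-\sigma}+\tau u^\sigma M_{G-1}.$$
Since $u^\sigma\le1+\sigma(u-1)$ and $\tau(u-1)=(1-\tau)u(a-1)$, we have $\tau u^\sigma\le\tau+(1-\tau)\zeta$.

Induction now gives $M_G\le a^{-\sigma}/(1-\zeta)$. The base case holds because $-\ln(1-\zeta)\ge\zeta\ge\sigma\ln a$. The claim follows from $-\ln(1-\zeta)\le\zeta+\zeta^2$. □

### 3.5. Proofs of the lower bounds

*Proof of Theorem 1.* Set
$$\xi=\delta/50,\qquad\theta=\delta/2,\qquad\eta=1/\ln^2m,\qquad p=\lfloor(1-\delta)\ln m/h(\alpha)\rfloor .$$
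We may assume that $p\ge1$. Taking $C$ large makes $m$ large, and then $h(\alpha)\le\ln m$ implies $\alpha\le3\ln m$. Also $\alpha-1\ge(\ln m)^{-1/2}$, so $p=O(\ln^2m)$ by (1).

Choose $\alpha_0=\alpha_0(\delta)$ so that $a\le(1+\xi)h(a)$ for all $a\ge\alpha_0$. In each of two cases we construct a process on $k_0\le k$ sites to which Proposition 5 applies.

*Case I: $\alpha\ge\alpha_0$.* Let $k_0=\lceil\alpha/\xi\rceil+1$. This is at most $C\alpha$, and it is $O_\delta(\ln m)$.

Start with $Z_0=1$. At each visit, multiply by 0 with probability $\xi$ and by $1/(1-\xi)$ otherwise. The owner is the site at whose visit $Z$ first becomes 0, or site 1 if it never does. Then $\mathbb E[Z_{t-1}\mathbf 1\{O=\langle t\rangle\}]\ge\xi$, so the gain is at least $k_0\xi\ge\alpha+\xi\ge(1+7\eta)\alpha$.

With $\sigma=1$, the cost is at most
$$\ln\max Z_D=pk_0\ln\frac1{1-\xi}\le(1+2\xi)^2p\alpha\le(1+6\xi)\,p\,h(\alpha)\le(1-\theta)\ln m .$$

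*Case II: $\alpha<\alpha_0$.* Write $\epsilon=\alpha-1$. By (1), $\epsilon^2\le2\alpha_0h(\alpha)$. Use the climb of Claim 9 with
$$a=1+(1+4\xi)\epsilon,\qquad u=1+\frac{\xi\epsilon}{\alpha_0},\qquad G=\Big\lceil\frac{5\alpha_0}\xi\ln\frac1\xi\Big\rceil,\qquad\sigma=\frac\xi{8\alpha_0}.$$
Here $u\le2$, $a-1\le2\epsilon$, and $ua-1\le5\epsilon$. So $1-\tau\ge\xi/(5\alpha_0)$, and $\tau^G\le\xi$. Also $\sigma u(a-1)\le1/2$. Claim 9 and (1) give
$$\mathbb EP-1\ge(1-\xi)(1+4\xi)\epsilon,\qquad c\le\big((1+4\xi)^2+4\xi+4\xi\big)h(\alpha)\le(1+17\xi)h(\alpha).$$

Apply Lemma 8 with $\rho=\xi$ and $N=d=\lceil\ln(1/\xi)/(\xi h(\alpha))\rceil$. Note that $d\,h(\alpha)=O_\delta(1)$. The gain is at least
$$1+(1-\xi)^2(1+4\xi)\epsilon\ge\alpha+\xi\epsilon\ge(1+7\eta)\alpha .$$
The cost is at most
$$(p/d+2)(1+18\xi)\,d\,h(\alpha)\le(1+18\xi)(1-\delta)\ln m+O_\delta(1)\le(1-\theta)\ln m .$$

The number of sites $k_0=(G+1)^d$ satisfies $\ln k_0=O_\delta(\epsilon^{-2})=O_\delta((\ln k)/C)$. For large $C$ this gives $k_0\le k^{\sigma\theta/40}$, as required. □

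*Proof of Theorem 2.* Let
$$d=\min\Big\{\Big\lceil\frac{\log_2k}{100}\Big\rceil,\Big\lfloor\frac1{64\epsilon^2}\Big\rfloor\Big\},\qquad N=\Big\lfloor\frac{\sqrt d}{8\epsilon}\Big\rfloor,\qquad p=N\Big(\Big\lfloor\frac{\ln m}4\Big\rfloor-1\Big).$$
Then $1\le d\le N$ and $2^d\le k$. Use the climb with $G=1$, $u=1+d^{-1/2}$, and $w=1-d^{-1/2}$. It has $\mathbb EP=1+1/(2\sqrt d)$ and $\mathbb EF^2=1+1/d$.

Apply Lemma 8 with $\rho=1/2$ and $\sigma=1$. We obtain a process on $2^d$ sites with gain $1+\sqrt d/(4N)\ge1+2\epsilon$. Its cost is at most $\lfloor(\ln m)/4\rfloor(1+\ln2)\le\frac12\ln m$.

Take $\theta=1/2$ and $\eta=\epsilon/8$. Then $(1+7\eta)(1+\epsilon)\le1+2\epsilon$. For large $m$, each of $2^d$, $p$, and $1/\eta$ is at most $m^{1/80}$. Proposition 5 therefore rules out $p=\Omega(\epsilon^{-1}\sqrt d\,\ln m)$ phases. □

## 4. The algorithms

### 4.1. Retuning the exponential prices

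The first algorithm is the sequential algorithm of [6], with prices divided by $\alpha$ between phases and rates normalized at the end, as in [10, 12]. We contribute only the exact accounting.

*Proof of Theorem 3(a).* Let $p=\lceil(1+\ln m)/h(\alpha)\rceil$ and $v=\mathrm{OPT}/\alpha$. Suppose first that we know a number $X_0\in[v,2v]$. Start with $y=0$. During phase $\ell$, the prices are
$$x_i=\frac{X_0}{m}\,\alpha^{1-\ell}\exp\big((Ay)_i\big).$$
On reaching connection $j$, increase $y_j$ in steps of $1/(m\|a_j\|_\infty)$ for as long as $a_j\cdot x<1$.

By the inequality $e^z-1\le z(1+z)$ for $0\le z\le1$, a step increases $|x|$ by at most $1+1/m$ times its size. Let $X_\ell$ be the value of $|x|$ at the end of phase $\ell$. Prices only rise within a phase, so they are dual feasible at its end, and $X_\ell\ge\alpha v$. Adding over the phases gives
$$(1+1/m)Y\ge X_p-X_0+(1-1/\alpha)\sum_{\ell=1}^{p-1}X_\ell\ge X_p-X_0+(p-1)(\alpha-1)v .$$

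No final price exceeds $X_p$, so the largest load $\Lambda=\max_i(Ay)_i$ is at most $\ln(mX_p/X_0)+(p-1)\ln\alpha$. Therefore
$$\frac{(1+1/m)Y}{v}-\Lambda\ge h\Big(\frac{X_p}v\Big)-h\Big(\frac{X_0}v\Big)+(p-1)h(\alpha)-\ln m\ge p\,h(\alpha)-h(2)-\ln m>0 .$$
Thus $y/\Lambda$ is feasible and has value at least $v/(1+1/m)$.

To dispense with knowledge of $X_0$, run the guesses $2^j/\alpha$ for $0\le j\le\lceil\log_2m\rceil$ in parallel. Announce the largest value $Y/\Lambda$ among the runs with $y\ne0$. The token holds the loads and the value $Y$ of each run.

On a unit program these numbers are multiples of $1/m$. They are polynomially bounded, because a load rises only while its price is below 1. One further phase distributes the winning guess and its $\Lambda$. □

### 4.2. Description of the faster algorithm

At each visit, a site contributes a price vector that satisfies its own dual constraints. Let $b_s\in\mathbb R^m$ be the sum of the contributions of site $s$. After $p$ phases, the coordinatewise maximum
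$$\bar x=\frac1p\max_sb_s$$
is dual feasible. The task is to keep the vectors $b_s$ close to one another.

Let $r=2\lceil\ln k\rceil$. For $M\in\mathbb R^k$ and $\mu>0$, define
$$U(M,\mu)=\sqrt{\|M\|_r^2+r\mu^2}+4\sqrt r\,\mu\ln(m/\mu).$$
This function is convex in $M$, and it is at least $\max_sM_s$ when $\mu\le m$.

**Claim 10.** *For $M\in\mathbb R^k$ and $v\in[-1,1]^k$, the function $\mu\mapsto U(M+\mu v,\mu)$ is smooth and concave on $\mu>0$.*

*Proof.* Let $\psi(\mu)=\|M+\mu v\|_r^2$, and note that $\|v\|_r^2\le k^{2/r}<3$.

If $M+\mu v$ vanishes for some real $\mu$, then $\psi$ is a quadratic with $\psi''=2\|v\|_r^2$. Otherwise $\psi$ is smooth because $r$ is even. Writing $w=M+\mu v$, differentiation and Hölder's inequality then give
$$\psi''\le2(r-1)\|w\|_r^{2-r}\sum_sw_s^{r-2}v_s^2\le2(r-1)\|v\|_r^2 .$$

In either case $\chi=\psi+r\mu^2$ has $\chi''\le8r$. Hence $(\sqrt\chi)''\le\chi''/(2\sqrt\chi)\le4\sqrt r/\mu$. The second term of $U$ has second derivative $-4\sqrt r/\mu$. □

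Set
$$\kappa=\sqrt r\,(1+16\ln m),\qquad p=\lceil8(\kappa+1)/\epsilon\rceil,\qquad Q=[m^{-3},m]^m,\qquad\omega=\frac1{3m^2D},$$
where $D=pk$ as before.

After visit $t$, let $n_s$ be the number of visits to site $s$ that remain. If every remaining contribution were $\mu\in Q$, site $s$ would end with the sum $z_s=b_s+n_s\mu$. The potential is
$$\Phi_t(\mu)=\sum_{i=1}^m\Big[z_k(i)+U\big((z_s(i)-z_k(i))_{s\in[k]},\ \mu_i\big)\Big].$$
Since $n_s-n_k\in\{0,-1\}$, Claim 10 shows that $\Phi_t$ is concave in $\mu$. It is also convex in the vectors $b_s$. For $\mu\in Q$ we have
$$\Phi_0(\mu)\le(p+\kappa)|\mu|,\qquad\Phi_D(\mu)\ge p\,|\bar x|.\tag{4}$$

The token carries $b_1,\dots,b_k$ and an affine function $L_t$, with the invariant that $L_t\ge\Phi_t$ on $Q$. Initially $b_s=0$ and $L_0(\mu)=(p+\kappa)|\mu|$.

Consider visit $t$, to site $s$. Let $K$ be the set of points of $Q$ that satisfy the dual constraints of this site. It contains $\mathbf 1$. Let $\Psi(x,\mu)$ be the value that $\Phi_t(\mu)$ takes if the site contributes $x$. The site proceeds as follows.

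1. Find $x\in K$ such that $\Psi(x,\mu)\le L_{t-1}(\mu)$ for all $\mu\in K$.
2. Find an affine function $T$ and weights $y^t_j\ge0$ on the site's connections such that
$$\Psi(x,\mu)\le T(\mu)\le L_{t-1}(\mu)-\sum_jy_j^t(a_j\cdot\mu-1)\qquad\text{for all }\mu\in Q.\tag{5}$$
3. Round the entries of $x$ up to multiples of $\omega$, and add the result to $b_s$. Obtain $L_t$ by rounding the coefficients of $T+3m\omega$ up to multiples of $\omega$.

### 4.3. Analysis of the faster algorithm

**Claim 11.** *Steps 1 and 2 can be carried out, and $\Phi_t\le L_t\le T+1/D$ on $Q$.*

*Proof.* The function $\Psi(x,\mu)-L_{t-1}(\mu)$ is continuous on $K\times K$, convex in $x$, and concave in $\mu$. It is nonpositive on the diagonal, because $\Psi(\mu,\mu)=\Phi_{t-1}(\mu)$. So its max-min is nonpositive. By the minimax theorem for such functions on compact convex sets [20], so is its min-max. This gives $x$.

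Let $\mu^\circ$ maximize $\Psi(x,\cdot)-L_{t-1}$ on $K$, and let $T$ be the tangent plane of $\Psi(x,\cdot)$ at $\mu^\circ$. Concavity gives the first inequality of (5). The first-order condition at $\mu^\circ$ gives $T\le L_{t-1}$ on $K$. The weights $y^t_j$ are the optimal Lagrange multipliers of the constraints $a_j\cdot\mu\ge1$ in the linear program that minimizes $L_{t-1}-T$ over $K$.

Rounding $x$ changes each summand of $\Phi_t$ by at most $(1+k^{1/r})\omega\le3\omega$, so $\Phi_t\le L_t$. Finally, $L_t-T\le(3m+1+m^2)\omega\le1/D$ on $Q$. □

*Proof of Theorem 3(b).* Let $y=\sum_ty^t$, $Y=|y|$, and $X=|\bar x|$. Add (5) over all visits, and use (4) and Claim 11. This gives
$$pX\le1+Y+\sum_i\mu_i\big(p+\kappa-(Ay)_i\big)\qquad\text{for all }\mu\in Q.\tag{6}$$

Let $\Lambda=\max\{p+\kappa,\max_i(Ay)_i\}$. Then $y/\Lambda$ is primal feasible, so its value $\hat Y=Y/\Lambda$ is at most $m$.

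In (6), give every router the price $m^{-3}$, except that one router of maximum load receives the price $m$ if $\Lambda>p+\kappa$. We obtain
$$pX\le1+\hat Y\Lambda+\frac{p+\kappa}{m^2}-m(\Lambda-p-\kappa)\le1+(p+\kappa)\big(\hat Y+m^{-2}\big).$$
Since $X\ge\mathrm{OPT}\ge1$, it follows that
$$\mathrm{OPT}\ge\hat Y\ge\Big(\frac{p-1}{p+\kappa}-\frac1{m^2}\Big)X\ge(1-\epsilon/4)X .$$
Site $k$ may therefore announce $X/(1+\epsilon)$.

The entries of the $b_s$ are polynomially bounded in $m$, as are the values and partial derivatives of $\Psi(x,\cdot)$ on $Q$. So the token needs $O(km\log m)$ bits.

For the primal solution, put $\mu=m\mathbf 1$ in (6) and use $Y\le|Ay|$, which follows from the normalization. This shows that the loads are polynomially bounded too. One further phase adds them up, rounding upward, and finds $\Lambda$ within a factor $1+\epsilon/4$. A second phase distributes this value. The scaled solution has ratio at most $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$. □

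## 5. The streaming and distributed models

A *streaming algorithm* reads the connections one at a time, in the same order in every pass. It keeps $S$ bits between connections.

**Corollary 12.** *The lower bounds of Theorems 1 and 2, with $k=m$ and under the same hypotheses, hold for the number of passes of randomized streaming algorithms. In particular, let $p=o(\ln^2m)$. With polynomial memory and no restriction on the number of connections, the best ratio $\alpha$ achievable on unit programs in $p$ passes satisfies*
$$\alpha-1-\ln\alpha=(1\pm o(1))\,\frac{\ln m}p .$$

*Proof.* Concatenate the sites' lists of connections, and let the token be the memory of the algorithm. Each pass becomes a phase, which gives the lower bounds. For $p=o(\ln^2m)$, the displayed ratio satisfies $(\alpha-1)^2\ln m\to\infty$, so Theorem 1 applies. The protocol of Theorem 3(a) is a streaming algorithm and gives the matching upper bound. □

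The best ratio is thus asymptotic to $(\ln m)/p$ for $p\ll\ln m$. It is $1+\sqrt{(2\pm o(1))(\ln m)/p}$ for $\ln m\ll p\ll\ln^2m$.

In price-based flow control, a router reacts to its total load. We model this by a *summing protocol*. In each round, every connection sends a nonnegative integer to each router on its route. The router learns only the sum, whose length in bits is bounded by a fixed polynomial in $m$ and $\log n$. The routers may then pool everything they know and broadcast arbitrary messages to all connections. At the end, each connection chooses its rate.

**Corollary 13.** *Suppose that on every unit program a summing protocol finds feasible rates of total at least $\mathrm{OPT}/\alpha$, with probability at least $2/3$. Then its number of rounds, plus one, obeys the lower bounds of Theorems 1 and 2 with $k=m$, for large $m$ and in the respective ranges of $\alpha=1+\epsilon$.*

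*Proof.* One phase simulates one round. The token carries the $m$ sums of the previous round and the $m$ partial sums of the current one. Each site remembers all earlier sums, and so can compute the routers' broadcasts. A polynomial $S$ suffices, since the hard programs then have $\log n\le m$.

One more phase adds up the rates, with each site's subtotal capped at $m$ and rounded to a multiple of $m^{-2}$. For feasible rates the error is at most $1/m$. In Proposition 5 we have $k/\alpha\ge1$, since $\mathrm{OPT}\ge1$ in Case II. The totals in the two cases therefore differ by at least $\eta k/\alpha\ge\eta>2/m$, and the protocol distinguishes them. □

## 6. Discussion

On a ring of $k\le m$ sites, exponential prices use asymptotically the fewest possible phases when $k\gg\alpha$ and $\alpha-1\gg1/\sqrt{\ln k}$. The reason for the threshold is visible in Lemma 8. Aligning the peaks of $d$ consecutive phases takes exponentially many sites in $d$, and the full lower bound needs $d$ of order $1/\epsilon^2$.

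Three questions remain.

1. For streaming with $m^{-1/100}\le\epsilon\le1/\sqrt{\ln m}$, we prove that $\Omega(\epsilon^{-1}\ln^{3/2}m)$ passes are needed. Our matching algorithm lets each site optimize over all of its connections, and we do not know whether a streaming algorithm can do as well.
2. Our hard programs have superpolynomially many connections when the number of phases is unbounded. We have not determined the tradeoff for polynomially many connections and nearly linear memory.
3. Corollary 13 does not cover routers that inspect every connection's message separately, which the general distributed model of [6] allows.
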